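# A SHORT CONVERGENCE PROOF FOR MINIMUM FILLING DISTANCE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Filling Distance Search (MFDS) chooses queries so as to reduce the expected distance from the queried points to the unknown minimizer. We derive its convergence theorem from two inequalities, each obtained by integrating an elementary fact about distances. For an objective in the reproducing kernel Hilbert space, the argument needs only a weak form of the original Smooth Minimizer Distribution hypothesis. Matérn kernels satisfy this weak form, whereas the original formula, in the form needed by the original proof, holds for no kernel. For an objective drawn from the prior, no such hypothesis is needed: convergence is almost sure, with expected rate $O(n^{-1/d})$.

## 1 INTRODUCTION

Bayesian optimization (BO) minimizes an expensive function by maintaining a Gaussian process (GP) model and querying where an *acquisition function* is largest. A convergence proof usually shows that the largest acquisition value tends to zero, and that this forces the error to vanish. Vazquez & Bect (2010) treated expected improvement along these lines, both for objectives in the reproducing kernel Hilbert space (RKHS) and for objectives drawn from the prior.

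Anonymous (n.d.), henceforth *the source*, introduced MFDS and stated its convergence for RKHS objectives under the *Smooth Minimizer Distribution* (SMD) hypothesis. Its argument, the only earlier one known to us, has four lemmas and leaves two limits unjustified. Its Lemma 2 replaces an average over the next observation by the value at the posterior mean, although the integrand changes with $n$. Its Lemma 4 concerns an acquisition function that is exactly zero, but is applied to one that only tends to zero.

We replace the four lemmas by one estimate that holds at every iteration:

$$g_n\le \varepsilon+K\nu_n\le\varepsilon+K(\delta_n+\Delta_n). \tag{1}$$

Here $g_n$ is the error, $\nu_n$ is the largest acquisition value, and $K$ is the size of an $\varepsilon$-net of the design space. The term $\delta_n$ is the distance from the new query to the old ones, and $\Delta_n$ measures how much the new observation moves the law of the minimizer. The proof of (1) needs no limit of posterior distributions and no RKHS theory.

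Sections 2 and 3 fix the model and the algorithm. Section 4 proves convergence, Section 5 examines the hypothesis on the kernel, and Section 6 concludes. Earlier ideas that we use are credited in *Appendix* A.1.

## 2 BAYESIAN OPTIMIZATION

**Model.** Let $\mathcal X\subset\mathbb R^d$ be nonempty and compact, with $d\ge1$ arbitrary. Let $k$ be a continuous, strictly positive definite kernel with RKHS $\mathcal H$. The prior is the centered GP $\xi$ with covariance $k$. So that its minimizer is defined, we take $\xi$ to have continuous paths and break ties lexicographically.

**Posterior.** The data $\mathcal D_n$ are the exact values of the objective $f$ at $X_n=\{x_1,\dots,x_n\}$. We write $\mu(\cdot|\mathcal D)$ for the posterior mean, $p_{\min}(\cdot|\mathcal D)$ for the posterior law of the minimizer, and $\mathbb E_{y|x,\mathcal D}$ for the average over the predicted value at $x$. For fixed locations, the *residual*

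$$\eta_n=\xi-\mathbb E[\xi\mid \xi(x_1),\dots,\xi(x_n)]$$

is independent of $\xi(x_1),\dots,\xi(x_n)$ and vanishes on $X_n$. The process $\mu(\cdot|\mathcal D_n)+\eta_n$ has the posterior law.

## 3 MINIMUM FILLING DISTANCE SEARCH

For a finite nonempty $A\subset\mathcal X$, put

$$d_{\min}(A,t)=\min_{a\in A}\|a-t\|,\qquad G(A,\mathcal D)=\int d_{\min}(A,t)\,p_{\min}(\mathrm dt|\mathcal D).$$

For fixed $A$, the tower property of conditional expectation gives

$$\mathbb E_{y|x,\mathcal D}\,G(A,\mathcal D\cup\{x,y\})=G(A,\mathcal D). \tag{2}$$

The error and the acquisition function are

$$g_n=\min_{a\in\mathcal X}G(a\cup X_n,\mathcal D_n),\qquad
u_n(x)=g_n-\mathbb E_{y|x,\mathcal D_n}\Big[\min_{a\in\mathcal X}G(\{x,a\}\cup X_n,\mathcal D_n\cup\{x,y\})\Big]. \tag{3}$$

Both minima are attained, because $G$ is 1-Lipschitz in $a$. Starting from $n_0\ge1$ given points, MFDS queries a maximizer $x_{n+1}$ of $u_n$. We write $\nu_n=u_n(x_{n+1})$.

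Finally, let $\delta_n=d_{\min}(X_n,x_{n+1})$. **Every sequence in $\mathcal X$ has $\delta_n\to0$.** Indeed, the points $x_{n+1}$ with $\delta_n>\varepsilon$ are pairwise more than $\varepsilon$ apart, so by compactness there are finitely many of them.

## 4 CONVERGENCE PROOF FOR MFDS

The proof has three steps: (1) a finite net bounds $g_n$ in terms of $\nu_n$; (2) the triangle inequality bounds $\nu_n$ by $\delta_n+\Delta_n$; (3) we let $n\to\infty$ with the net fixed.

The source's hypothesis concerns an extra observation at a point $x$ as $d_{\min}(X_n,x)\to0$. We keep only the instance $x=x_{n+1}$, which is the one required by its Lemma 3. Write $\mathcal D_n^y=\mathcal D_n\cup\{x_{n+1},y\}$.

**Definition 1.** *The kernel has the* SMD property *if the laws $p_{\min}(\cdot|\mathcal D)$ have Lebesgue densities and, for every $f\in\mathcal H$ and every location sequence,*

$$\|p_{\min}(\cdot|\mathcal D_n^y)-p_{\min}(\cdot|\mathcal D_n)\|_\infty\to0\quad\text{at } y=\mu(x_{n+1}|\mathcal D_n). \tag{4}$$

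*It has the* weak SMD property *if, for every $f\in\mathcal H$ and every location sequence,*

$$\Delta_n:=\mathbb E_{y|x_{n+1},\mathcal D_n}\Big[\max_{a\in\mathcal X}\big|G(a\cup X_n,\mathcal D_n^y)-G(a\cup X_n,\mathcal D_n)\big|\Big]\to0. \tag{5}$$

Condition (5) expresses the meaning that the source gives to SMD in words: a nearby observation has little effect on the law of the minimizer. It requires this only on average and only for integrals of distance functions. No density is needed.

**Theorem 1.** *Let $f\in\mathcal H$, and let $k$ have the SMD property, or merely the weak SMD property. Then the data generated by MFDS satisfy*

$$\min_{a\in\mathcal X}G(a\cup X_n,\mathcal D_n)\to0.$$

The two lemmas below use neither property and hold for arbitrary observed values.

**Lemma 1.** *We have $\nu_n\ge0$. If every point of $\mathcal X$ is within $\varepsilon$ of one of $b_1,\dots,b_K\in\mathcal X$, then $g_n\le\varepsilon+K\nu_n$.*

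**Proof.** Let $a$ attain $g_n$ and put $A=a\cup X_n$. Using this same $a$ for every $y$ in (3), and then (2), gives

$$\nu_n\ge u_n(b_j)\ge G(A,\mathcal D_n)-G(b_j\cup A,\mathcal D_n)\ge0. \tag{6}$$

For every $t\in\mathcal X$,

$$d_{\min}(A,t)\le\varepsilon+\sum_{j=1}^K\big[d_{\min}(A,t)-d_{\min}(b_j\cup A,t)\big],$$

since all summands are nonnegative and one with $\|b_j-t\|\le\varepsilon$ is at least $d_{\min}(A,t)-\varepsilon$. Integrate against $p_{\min}(\cdot|\mathcal D_n)$ and apply (6). $\square$

**Lemma 2.** $\nu_n\le\delta_n+\Delta_n$.

**Proof.** By the triangle inequality, $\|x_{n+1}-t\|\ge d_{\min}(X_n,t)-\delta_n$. Hence, for all $a$ and $y$,

$$\begin{aligned}
G(\{x_{n+1},a\}\cup X_n,\mathcal D_n^y)&\ge G(a\cup X_n,\mathcal D_n^y)-\delta_n\\
&\ge g_n-\delta_n-\big|G(a\cup X_n,\mathcal D_n^y)-G(a\cup X_n,\mathcal D_n)\big|.
\end{aligned}$$

Minimizing over $a$ and averaging over $y$ gives $g_n-\nu_n\ge g_n-\delta_n-\Delta_n$. $\square$

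**Proof of Theorem 1.** Fix $\varepsilon>0$ and a finite $\varepsilon$-net. The lemmas give (1). Under weak SMD we have $\delta_n+\Delta_n\to0$, so $\limsup g_n\le\varepsilon$. Since $\varepsilon$ is arbitrary, $g_n\to0$. By Proposition 1 below, this covers the SMD case as well. $\square$

The source also describes its guarantee as holding with probability one. For an objective drawn from the prior, Lemma 1 alone proves this.

**Theorem 2.** *Let $f=\xi$, and let the MFDS queries be chosen measurably. Without either SMD property, $g_n\to0$ almost surely and $\mathbb Eg_n=O(n^{-1/d})$.*

**Proof.** The next observation now follows the predictive law, so (3) reads $\nu_n=g_n-\mathbb E[g_{n+1}|\mathcal D_n]$. With $e_n=\mathbb Eg_n$, we get $\mathbb E\nu_n=e_n-e_{n+1}$ and hence $\mathbb E\sum_n\nu_n\le e_{n_0}$. Thus $\nu_n\to0$ almost surely, and Lemma 1 gives $g_n\to0$.

For the rate, we may assume that all $e_n$ are positive, since $(e_n)$ is nonincreasing. Let $R=\operatorname{diam}\mathcal X$. For $\varepsilon\le R$, a maximal $\varepsilon$-separated set is an $\varepsilon$-net, and comparing volumes shows that it has at most $(3R/\varepsilon)^d$ points. Taking expectations in Lemma 1 with $\varepsilon=e_n/2$ gives

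$$e_n-e_{n+1}\ge c\,e_n^{d+1},\qquad c=\tfrac12(6R)^{-d}.$$

Convexity of $s\mapsto s^{-d}$ yields $e_{n+1}^{-d}\ge e_n^{-d}+cd$. Therefore $e_n\le(cd(n-n_0))^{-1/d}$ for $n>n_0$. $\square$

## 5 THE HYPOTHESIS ON THE KERNEL

### 5.1 THE ORIGINAL SMD PROPERTY

The source passes from the single value of $y$ in (4) to an average over $y$ by treating the predictive law as a Dirac mass. If that step is granted, (5) follows at once, since distances in $\mathcal X$ are bounded. We do not rely on it. The implication holds for a different reason.

**Proposition 1.** *No kernel has the SMD property. In particular, SMD implies weak SMD.*

The implication is thus vacuous, and the hypothesis has to be weakened for the convergence theorem to apply to any kernel. The obstruction is that observing a value above the current best makes the minimizer extremely unlikely to lie near the observed point.

Let $\rho(s,t)^2=\mathbb E(\xi(s)-\xi(t))^2$. This defines a continuous metric on the compact set $\mathcal X$, so it induces the usual topology. We use two textbook facts.

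- **Sudakov's bound** (Ledoux & Talagrand, 1991, Corollary 3.19). Since $\xi$ has continuous paths on a compact set, $\mathcal X$ can be covered by $\exp(o(r^{-2}))$ balls of $\rho$-radius $r$ as $r\to0$.
- **The Borell–TIS inequality** (Adler & Taylor, 2007, Theorem 2.1.1). A separable, almost surely bounded, centered GP $\zeta$ with variances at most $r^2$ satisfies $\mathbb E\sup|\zeta|<\infty$ and $\mathbb P(\sup\zeta>\mathbb E\sup\zeta+c)\le e^{-c^2/(2r^2)}$ for $c>0$.

**Proof.** Suppose that the densities exist, so that $V=\operatorname{vol}\mathcal X>0$. Let $x_1$ maximize $k(x,x)$ and put $f=-k(\cdot,x_1)\in\mathcal H$. Then $f(t)-f(x_1)\ge\rho(t,x_1)^2/2$, so $x_1$ is the only minimizer of $f$. Every data set $\mathcal D$ from $f$ that includes $x_1$ has posterior mean $f$.

For such a $\mathcal D$, write $p=p_{\min}(\cdot|\mathcal D)$ and $p_z=p_{\min}(\cdot|\mathcal D\cup\{z,f(z)\})$. It suffices to find $z$ with $\|p_z-p\|_\infty>1/(2V)$, because appending such a point at every step violates (4). Suppose there is none.

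Fix $c>0$. Partition $U=\{t:f(t)>f(x_1)+2c\}$ into at most $\exp(o(r^{-2}))$ Borel cells of $\rho$-diameter at most $r$. In a cell $C$ choose any $z$, and let $\eta$ be the residual after $z$ is added to the locations. Since $\eta(z)=0$ and $\eta=\mathbb E[\xi|\eta]$, Jensen's inequality gives

$$\sup_{t\in C}\operatorname{Var}\eta(t)\le r^2,\qquad
\mathbb E\sup_C(-\eta)\le\mathbb E\sup_{\rho(s,t)\le r}|\xi(s)-\xi(t)|.$$

By dominated convergence, the last expectation is at most $c$ for small $r$. If $f+\eta$ has a minimizer in $C$, comparison with its value at $x_1$ shows that $\sup_C(-\eta)>2c$. Hence

$$p(C)\le p_z(C)+\frac{\operatorname{vol}C}{2V}\le e^{-c^2/(2r^2)}+\frac{\operatorname{vol}C}{2V}.$$

Summing over the cells and letting $r\to0$ gives $p(U)\le1/2$. Letting $c\to0$ gives $p(\mathcal X\setminus\{x_1\})\le1/2$, which is impossible for a law with a density. $\square$

### 5.2 KERNELS WITH THE WEAK SMD PROPERTY

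A kernel has the *No-Empty-Ball* (NEB) property if, along every location sequence, the posterior variance at a point tends to zero only when that point lies in the closure of the sequence. Vazquez & Bect (2010) proved NEB for stationary kernels whose spectral density has a reciprocal of at most polynomial growth. All Matérn kernels are included.

**Proposition 2.** *NEB implies weak SMD. In particular, MFDS with a Matérn kernel satisfies $g_n\to0$ for every $f\in\mathcal H$.*

This supplement is not needed for Theorems 1 and 2. Its proof is in *Appendix* A.2.

## 6 CONCLUSIONS & FUTURE RESEARCH

MFDS converges because finitely many candidate queries account for all but $\varepsilon$ of its error, while none of them gains more than the query actually chosen. This one inequality serves both fixed and random objectives, and it gives a rate for the latter.

Theorem 2 covers the squared exponential kernel. We have not determined whether MFDS with that kernel converges for every fixed $f\in\mathcal H$, nor have we obtained a rate for fixed $f$.

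## REFERENCES

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

Anonymous. Bayesian optimization by minimum filling distance search. Manuscript, n.d.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019. arXiv:1608.01118.

S. D. Chatterji. Martingale convergence and the Radon–Nikodym theorem in Banach spaces. *Mathematica Scandinavica*, 22, 1968.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

H. Luschgy and G. Pagès. Greedy vector quantization. *Journal of Approximation Theory*, 198, 2015. arXiv:1409.0732.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

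L. P. R. Pimentel. On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability*, 51, 2014. arXiv:1207.4469.

S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956, 2026.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140, 2010. arXiv:0712.3744.

## A APPENDIX

### A.1 RELATED WORKS

The closest work is the source. It already uses identity (2), the device of holding the inner minimizer fixed, the fact that $\delta_n\to0$, and a finite cover. It takes one ball of the cover to obtain a positive gain of unspecified size. Lemma 1 instead sums over the whole cover, as in the classical analysis of greedy submodular maximization (Nemhauser et al., 1978).

The telescoping step in Theorem 2 is the supermartingale idea of Bect et al. (2019), who also prove convergence of GP posteriors along sequential designs. The recursion that gives the rate appears in greedy quantization of a fixed measure (Luschgy & Pagès, 2015). Takeno (2026) proves Bayesian regret bounds for a different look-ahead rule based on the law of the optimizer, with noisy observations and an added exploration term.

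The treatment of ties below is a form of the classical uniqueness theorem for Gaussian extrema (Kim & Pollard, 1990, Lemma 2.6). For the approach through differentiability of a perturbed extremum, see Pimentel (2014).

### A.2 PROOF OF PROPOSITION 2

Fix $f\in\mathcal H$ and a location sequence with closure $S$. Let $\mathcal F=\sigma(\xi(x_i):i\ge1)$, and consider the posterior samples $F_n=\mu(\cdot|\mathcal D_n)+\eta_n$.

**The samples converge.** The means are orthogonal projections of $f$ onto increasing subspaces of $\mathcal H$. They converge in $\mathcal H$, and therefore uniformly. Conditional expectations of an integrable random element of a separable Banach space converge almost surely in norm along any filtration (Chatterji, 1968). Applied in $C(\mathcal X)$, this gives $\eta_n\to\eta_\infty=\xi-\mathbb E[\xi|\mathcal F]$. Hence $F_n$ converges uniformly, almost surely, to a continuous GP $F_\infty$ independent of $\mathcal F$. Let $\kappa$ be its covariance.

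**Ties occur only in $S$.** Fix $w$ and put $h=\kappa(\cdot,w)$. If $h\ne0$, write $F_\infty=Zh+F'$, where $Z=\eta_\infty(w)/\kappa(w,w)$ is a nondegenerate normal variable independent of $F'$. The concave function $z\mapsto\min_{\mathcal X}(zh+F')$ is almost surely differentiable at $Z$. For every minimizer $t$ of $F_\infty$, the number $h(t)$ is a supergradient there. So $h$ is almost surely constant on the set of minimizers, as it also is when $h=0$.

Let $w$ range over a countable dense set. By continuity, almost surely any two minimizers $s,t$ satisfy $\kappa(s,\cdot)=\kappa(t,\cdot)$. For any fixed pair $s\ne t$ with this property, $\eta_\infty(s)-\eta_\infty(t)$ has variance zero. Then $\xi(s)$ is determined by $\xi(t)$ and $\mathcal F$, so the posterior variance at $s$ along $t,x_1,x_2,\dots$ tends to zero. NEB gives $s\in S$, and by symmetry $t\in S$. Thus, almost surely, $F_\infty$ either has a unique minimizer or has all its minimizers in $S$.

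**Conclusion.** Let $T_n$ be the selected minimizer of $F_n$, for $n\le\infty$. Every limit point of $(T_n)$ minimizes $F_\infty$, and $\sup_{s\in S}d_{\min}(X_n,s)\to0$ by compactness. So almost surely either $T_n\to T_\infty$, or both $d_{\min}(X_n,T_n)$ and $d_{\min}(X_n,T_\infty)$ tend to zero. In both cases,

$$W_n:=\max_{a\in\mathcal X}\big|d_{\min}(a\cup X_n,T_n)-d_{\min}(a\cup X_n,T_\infty)\big|\to0.$$

The variable $Y=F_n(x_{n+1})$ has the predictive law, and

$$G(a\cup X_n,\mathcal D_n^Y)=\mathbb E[d_{\min}(a\cup X_n,T_n)\mid Y],\qquad
G(a\cup X_n,\mathcal D_n)=\mathbb E[d_{\min}(a\cup X_n,T_n)].$$

Since $Y$ is $\mathcal F$-measurable, it is independent of $T_\infty$. The two right-hand sides therefore agree when $T_n$ is replaced by $T_\infty$. This replacement changes them by at most $\mathbb E[W_n|Y]$ and $\mathbb EW_n$ respectively, uniformly in $a$. Hence $\Delta_n\le2\,\mathbb EW_n$, which tends to zero by bounded convergence. $\square$
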